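# Adversarially Robust Linear Classification: Near-Parametric Rates for Almost Every Non-Parametric Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Without parametric assumptions, the best known excess adversarial risk for linear classifiers in $d$ dimensions is of order $\sqrt{d/n}$, whereas Gaussian models allow $d/n$. We show that the slow rate is caused by exceptional problems. Fix $d\ge3$ and any data distribution with a bounded, exponentially decaying density, which need not be continuous anywhere. For almost every ellipsoidal attack under which the problem is non-degenerate, an estimator that smooths the robust 0/1 loss at many bandwidths has excess adversarial risk $\widetilde O(n^{-1+1/d})$. The same rate holds for a fixed Euclidean attack and almost every displacement of the class means. For arbitrary norms we obtain $\widetilde O(n^{-2/3})$. Both exponents are minimax optimal for the regret averaged over the attack or the displacement, the second already for $\ell_\infty$ attacks. On all problems, the estimator retains an $O(\sqrt{d/n})$ guarantee, uniformly over the attack budget.

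## 1. Introduction

How many samples are needed to learn the most robust linear classifier? For Gaussian classes, the excess adversarial risk, or regret, can be made of order $d/n$ (Dan et al., 2020). For general distributions satisfying a small-ball condition, Dohmatob (2024, Theorems 4.1 and 4.2) minimizes a smoothed robust 0/1 loss and obtains regret $O(\sqrt{d\log n/n})$. The exponent $1/2$ cannot be improved in the worst case. The faster rates we know of need a parametric model, small optimal risk, or margin, curvature or smoothness assumptions.

We show that a much better exponent is typical, without assumptions of these kinds. Our results are as follows.

– *Near-Parametric Rates.* For bounded densities and smooth dual norms, our estimator has regret $\widetilde O(n^{-1+1/d})$ on almost every non-degenerate problem (Theorem 4.1 and Corollary 4.1). The exponent improves with the dimension. "Almost every" refers to a finite-dimensional parameter, either the shape of the attack or the position of the class means. In the first case the data distribution is not perturbed at all. For arbitrary norms the rate is $\widetilde O(n^{-2/3})$.

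– *Minimax Optimality.* Both exponents are sharp (Theorem 4.2). Thus the exponent depends on the attack norm: it tends to $1$ with $d$ for every $\ell_p$ attack with $1<p<\infty$, but equals $2/3$ for $\ell_\infty$ attacks in every dimension $d\ge3$.

The fast rates are for fixed $d$. For all $d$ and all distributions, the same estimator satisfies Dohmatob's bound without the logarithm or the small-ball condition (Proposition 4.1).

## 2. Preliminaries and Problem Setting

### 2.1. Adversarial Risk and Adversarial Regret

We observe $n\ge3$ iid copies $(x_i,y_i)$ of a pair $(x,y)\sim P$ in $\mathbb R^d\times\{\pm1\}$. Write $z=yx$ and $z_i=y_ix_i$. Linear classifiers are indexed by $w$ in the Euclidean unit sphere $S$. Let $\|\cdot\|$ be the attack norm, with unit ball $\mathbb B$ and dual norm $\|\cdot\|_\star$. As in Dohmatob (2024, Eq. (6)), the adversarial risk and regret at budget $\epsilon\ge0$ are
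$$E_\epsilon(w)=\mathbb P(w^\top z\le\epsilon\|w\|_\star),\qquad R_\epsilon(w)=E_\epsilon(w)-\inf_{S}E_\epsilon .$$
Neither depends on how $w$ is normalized.

### 2.2. Two Families of Problems

Fix $P$, the norm and $\epsilon$. We consider two families, each indexed by a parameter $\omega$.

**Attack family.** Here $\omega=A$ is a positive-definite matrix. The data follow $P$, and the attacker may use any perturbation in $\epsilon\mathbb B+A^{1/2}\mathbb B_2$, where $\mathbb B_2$ is the Euclidean unit ball. This set is again the unit ball of a norm. The choice $\epsilon=0$ gives all ellipsoidal (Mahalanobis) attacks.

**Location family.** Here $\omega=\mu\in\mathbb R^d$. The attack set is $\epsilon\mathbb B$, and the data are distributed as $(x+y\mu,y)$. The choice $\epsilon=0$ gives ordinary classification.

In both cases the adversarial risk is $G_\omega(w)=\mathbb P(w^\top z\le t_\omega(w))$, where
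$$t_A(w)=\epsilon\|w\|_\star+\sqrt{w^\top Aw},\qquad t_\mu(w)=\epsilon\|w\|_\star-w^\top\mu .$$
The regret is $R_\omega(w)=G_\omega(w)-\inf_SG_\omega$. For $r\ge0$, let
$$V_\omega(r)=\inf_{w\in S}\mathbb P\big(w^\top z\le t_\omega(w)+r\big).$$
This is the optimal risk when the attacker receives an additional Euclidean budget $r$.

### 2.3. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Phi$ for the standard normal distribution function. We set
$$\Lambda=\log n,\qquad L=\Lambda^2/n .$$
The set $\Omega$ is a closed ball of parameters, of any positive radius. In the attack family it lies in the positive-definite cone. Volumes and integrals over $\omega$ refer to Lebesgue measure on symmetric matrices or on $\mathbb R^d$.

## 3. The Proposed Estimator

### 3.1. Smooth Surrogates at Many Bandwidths

Fix an infinitely differentiable kernel $K$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,d$. Put $Q(s)=\int_s^\infty K$. Let $h_j=2^{-j}/(10d)$, and let $J$ be the largest $j\ge0$ with $h_j\ge L$, or $J=0$ if there is none. The smoothed empirical risks and their increments are
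$$\widehat E^{(j)}(w)=\frac1n\sum_{i=1}^nQ\Big(\frac{w^\top z_i-\epsilon\|w\|_\star}{h_j}\Big),\qquad \widehat g_0=\widehat E^{(0)},\qquad \widehat g_j=\widehat E^{(j)}-\widehat E^{(j-1)} .$$

Dohmatob's estimator minimizes a single smoothed risk. We instead decide, for each pair of classifiers, which bandwidths carry information about their difference. Define
$$\widehat D_j(w,w')=\widehat g_j(w)-\widehat g_j(w'),\qquad \tau_j(w,w')=\sqrt{L/h_j}\,\min(h_j,|w-w'|),$$
and estimate $E_\epsilon(w)-E_\epsilon(w')$ by
$$\widehat T(w,w')=\sum_{j=0}^J\widehat D_j(w,w')\,\mathbf 1\{|\widehat D_j(w,w')|>2\tau_j(w,w')\}.$$

### 3.2. The Estimator

Let $\widehat E(w)$ be the empirical robust 0/1 risk. Let $\widehat\pi(w,w')$ be the fraction of the sample on which exactly one of $w,w'$ makes a robust error. The candidate set is
$$\widehat W=\Big\{w\in S:\ \widehat E(w)-\widehat E(w')\le\min\Big(\sqrt{d/n},\ \sqrt{\widehat\pi(w,w')L}+L\Big)\ \text{ for all }w'\in S\Big\}.$$
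It contains every minimizer of $\widehat E$, so it is nonempty. Our estimator is any $\widehat w\in\widehat W$ such that
$$\sup_{w'\in S}\widehat T(\widehat w,w')\le\inf_{w\in\widehat W}\ \sup_{w'\in S}\widehat T(w,w')+\frac1n. \tag{1}$$

It uses only the sample and the attack set. On problem $\omega$, running it amounts to replacing $\epsilon\|w\|_\star$ by $t_\omega(w)$ above, with the $z_i$ drawn from $P$.

## 4. Statistical Analysis

### 4.1. Assumptions

**Assumption 4.1.** *For all $w\in S$, $t\in\mathbb R$ and $r>0$,*
$$\mathbb P(|w^\top z-t|\le r)\le Mr,\qquad \mathbb P(|z|>r)\le Me^{-r/M}.$$

**Condition 4.1.** *The vector $z$ has a density $f$ with $f(z)\le Me^{-|z|/M}$.*

These are quantitative forms of the two hypotheses in Dohmatob (2024), with a tail bound added. The condition implies the assumption with a larger $M$.

**Definition 4.1.** For $a>0$, let $\Omega_a$ be the set of $\omega\in\Omega$ such that
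$$V_\omega(r)\ge V_\omega(0)+ar\qquad(0\le r\le1).$$
In the attack family we also require $V_\omega(0)\le1/2-a$. A problem is *non-degenerate* if it meets these requirements for some $a>0$.

Thus a stronger attack must have a first-order cost and, in the attack family, the best classifier must beat chance. If $f$ is bounded away from zero on compact sets, the first requirement holds at every $\omega$, because the slab $\{t_\omega(w)<w^\top z\le t_\omega(w)+r\}$ then has mass at least $ar$ for all $w$. We do not assume that the optimal classifier is unique, that the risk is curved near it, or that the Bayes classifier is linear.

We say that the attack is *$\nu$-smooth*, for $0<\nu\le1$, if $w\mapsto\epsilon\|w\|_\star$ has a $\nu$-Hölder gradient on $S$. This holds with $\nu=1$ if $\epsilon=0$. For $\ell_p$ attacks with $1<p<\infty$, it holds with $\nu=\min(1,1/(p-1))$.

### 4.2. Rates for the Proposed Estimator

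The candidate set gives the estimator the classical worst-case guarantee of empirical risk minimization.

**Proposition 4.1.** *There is a universal $C$ such that, for all $P$, $d$, $n$, norms and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\epsilon\ge0}R_\epsilon(\widehat w)\le C\sqrt{\frac{d+\log(1/\delta)}n}.$$

*Proof.* Since $\widehat w\in\widehat W$, its regret is at most $\sqrt{d/n}$ plus twice the largest deviation between the empirical and true masses of a closed halfspace. Halfspaces have VC dimension $d+1$, so this deviation has mean $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality completes the proof. □

Our main result concerns the integrated regret
$$\mathcal R_n=\int_{\Omega_a}\mathbb E\,R_\omega(\widehat w)\,d\omega .$$
From now on $d\ge3$. The positive constants $C,c$ depend only on $d$, $M$, $a$, $\Omega$, $\epsilon$, $\nu$, the norm and the kernel.

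**Theorem 4.1.** *In either family, the estimator (1) satisfies the following bounds.*

*(a) Suppose that Condition 4.1 holds and the attack is $\nu$-smooth. With $d_\nu=2+\nu(d-2)$,*
$$\mathcal R_n\le C\,n^{-1+1/d_\nu}(\log n)^{d+4}.$$
*In particular, $\mathcal R_n=\widetilde O(n^{-1+1/d})$ for ellipsoidal attacks and for $\ell_p$ attacks with $1<p\le2$.*

*(b) Under Assumption 4.1, for every norm,*
$$\mathcal R_n\le C\,n^{-2/3}(\log n)^2 .$$

The proof occupies Appendices A–C. The intuition for (a) is that integrating a density over hyperplanes gains $(d-1)/2$ derivatives in $L^2$. At bandwidth $h$, the gradient of the smoothed risk therefore has mean squared bias of order $h^{d-1}$ and variance of order $1/(nh)$. These balance at $n^{-1+1/d}$. The difficulty is that the risk may be flat at its minimizers, and that minimizers may be attracted to the rare hyperplanes where the risk is rough. Lemmas A.1 and B.3 control these two effects.

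The theorem also gives rates for individual problems.

**Corollary 4.1.** *Fix $P$, and compute $\widehat w$ from the first $2^{\lfloor\log_2n\rfloor}$ observations. For almost every non-degenerate $\omega$, almost surely,*
$$R_\omega(\widehat w)=O\big(n^{-1+1/d_\nu}\log^{d+6}n\big)\ \text{ in case (a)},\qquad R_\omega(\widehat w)=O\big(n^{-2/3}\log^4n\big)\ \text{ in case (b)}.$$

*Proof.* Let $r_k$ be the bound of Theorem 4.1 at $n=2^k$, and let $\widehat w_k$ be the corresponding estimator. The series $\sum_{k\ge2}R_\omega(\widehat w_k)/(k^2r_k)$ has a finite integral over $\Omega_a$ and the data. It is therefore almost surely finite for almost every $\omega\in\Omega_a$. Take a countable union over balls $\Omega$ and rational $a$. □

For example, consider a finite mixture of nonsingular Gaussians, for which Dohmatob (2024, Corollary 4.1) obtains $\widetilde O(n^{-1/2})$. Our rate is $\widetilde O(n^{-1+1/d})$ for almost every ellipsoidal attack with optimal risk below $1/2$. This remains true after reweighting the density by any measurable function bounded between two positive constants.

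### 4.3. Minimax Optimality

**Theorem 4.2.** *Fix either family and a ball $\Omega$. In each case below there are $M,a,c>0$ with the following property. For every large $n$ and every estimator with values in $S$, even one that knows $\omega$, some $P$ satisfying Condition 4.1 with $\Omega_a=\Omega$ obeys the stated bound.*

*(a) If the attack is $1$-smooth and $d\ge4$, then $\mathcal R_n\ge c\,n^{-1+1/d}$. For $d=3$ this holds with an extra factor $(\log n)^{-1/2}$.*

*(b) Suppose that the norm is $\ell_\infty$, that $\epsilon>0$, and that $|\mu|$ or $\|A\|_{op}^{1/2}$ is at most $\min(\epsilon,1)/2$ on $\Omega$. Then $\mathcal R_n\ge c\,n^{-2/3}(\log n)^{-1/2}$.*

Theorem 4.1 does not take a supremum over budgets. The next result shows that it cannot: on an open set of parameters, some critical budget makes two distant classifiers nearly tie.

**Proposition 4.2.** *For each $n$ there are two Gaussian mixtures, with parameters in a fixed compact set, with the following property. Take any shift $|\mu|\le1/2$, any dual norm $\sqrt{w^\top Aw}$ with values in $[0.9,1.1]$ on $S$, and any family of estimators $(\widetilde w_\epsilon)$. Then the average of $\mathbb E\sup_\epsilon R_\epsilon(\widetilde w_\epsilon)$ over the two shifted mixtures is at least $c/\sqrt n$.*

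Both results are proved in Appendix D.

## 5. Related Work

### 5.1. Worst-Case Rates

The closest work is Dohmatob (2024), from which we take the setting and the use of vanishing bandwidths for the robust loss. The rate in Proposition 4.1 is classical for empirical risk minimization; see Cullina et al. (2018) for the robust VC dimension of halfspaces. Hanneke and Shaeiri (2026) obtain the optimal distribution-free bound of order $\sqrt{E^*d/n}+d/n$ for all VC classes with an improper learner, where $E^*$ is the optimal robust risk. This is of order $n^{-1/2}$ whenever $E^*>0$. For ordinary classification, Hanneke and Moran (2026) study rates for each fixed distribution, and their general guarantee for VC classes is $o(n^{-1/2})$. Theorem 4.1 improves these rates by a power of $n$ on the problems it covers.

### 5.2. Known Fast Rates

Rates of order $1/n$ are known for Gaussian classes (Dan et al., 2020; Wang et al., 2026) and for separated data (Bhattacharjee et al., 2021). Zhang et al. (2026) find minimax adversarial rates over smoothness and margin classes, without restricting to linear classifiers.

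Without an adversary, minimizing the empirical 0/1 risk has cube-root asymptotics at a unique, curved optimum (Kim and Pollard, 1990). This corresponds to regret $n^{-2/3}$. Horowitz (1992) introduced smoothing with higher-order kernels to do better, assuming additional derivatives; see also Feng et al. (2019). We assume neither the derivatives nor the curvature.

### 5.3. Origins of the Techniques

Averaging over a perturbation of a worst-case instance is smoothed analysis (Spielman and Teng, 2004). That generic perturbations isolate minimizers is familiar in optimization (Beier and Vöcking, 2006; Drusvyatskiy et al., 2016). Lemma A.1 is a localized statement of this kind, proved by a random-line argument in the style of Crofton's formula.

The $L^2$ smoothing property of the Radon transform is classical (Natterer, 1986), and Gerber et al. (2023) use it to study halfspace distances between densities. Thresholding across scales is due to Donoho and Johnstone (1994). Estimation by pairwise comparisons follows Birgé (2006), and variance-dependent candidate sets appear in Dasgupta et al. (2007).

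## 6. Conclusion

For almost every non-degenerate problem with a smooth dual norm, a bounded density with exponential tails suffices for a rate close to the parametric one. Three questions remain open.

**Growing Dimension.** We have not controlled how the constants in Theorem 4.1 depend on $d$.

**Other Norms.** We do not know the sharp exponent for $\ell_p$ attacks with $2<p<\infty$.

**Statistics vs Optimization.** Our guarantees concern a global optimizer, as do Dohmatob's. We make no claim that (1) can be computed efficiently.

## References

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

Bhattacharjee, R., Jha, S., and Chaudhuri, K. Sample complexity of robust linear classification on separated data. *ICML*, 2021.

Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

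Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

Cullina, D., Bhagoji, A. N., and Mittal, P. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.

Dan, C., Wei, Y., and Ravikumar, P. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.

Dasgupta, S., Hsu, D., and Monteleoni, C. A general agnostic active learning algorithm. *NIPS*, 2007.

Dohmatob, E. Consistent adversarially robust linear classification: non-parametric setting. *ICML*, 2024.

Donoho, D. and Johnstone, I. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

Drusvyatskiy, D., Ioffe, A., and Lewis, A. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

Feng, H., Ning, Y., and Zhao, J. Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888, 2019.

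Gerber, P. R., Jiang, T., Polyanskiy, Y., and Sun, R. Density estimation using the perceptron. arXiv preprint, 2023.

Hanneke, S. and Moran, S. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Horowitz, J. A smoothed maximum score estimator for the binary response model. *Econometrica*, 1992.

Kim, J. and Pollard, D. Cube root asymptotics. *Ann. Statist.*, 1990.

Natterer, F. *The Mathematics of Computerized Tomography*. Wiley, 1986.

Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 2004.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wang, K., Wang, D., and Chen, W. Tail geometry and statistical efficiency of adversarial ramp fitting. arXiv:2609.23688, 2026.

Zhang, Y., Peng, J., and Yang, Y. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

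---

# Supplementary Material

We assume that $n$ is large, since bounded values of $n$ are absorbed into the constants. Uniformly on $\Omega$, the functions $t_\omega$ are $C$-Lipschitz and bounded on $S$ by a constant $t_{\max}$. We call $w$ *$\Delta$-optimal at $\omega$* if $R_\omega(w)\le\Delta$.

The parameter sets below are projections of Borel sets, hence Lebesgue measurable. The upper bounds hold for every selection in (1), with outer expectations if it is not measurable.

## A. Near-Optimal Classifiers Are Rarely Far Apart: Proof of Theorem 4.1(b)

Assumption 4.1 is in force in this appendix. Put $\phi(w)=ww^\top$ in the attack family and $\phi(w)=-w$ in the location family. This is a unit vector in parameter space, and it is Lipschitz in $w$. There is $c_0>0$, with $c_0\operatorname{diam}\Omega\le1$, such that for $\omega,\omega'\in\Omega$,
$$\langle\phi(w),\omega'-\omega\rangle\ge s\ge0\quad\Longrightarrow\quad t_{\omega'}(w)-t_\omega(w)\ge c_0s. \tag{2}$$
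Write $\operatorname{sh}(Z,v)$ for the volume, within $v^\perp$, of the orthogonal projection of $Z$ onto $v^\perp$.

**Lemma A.1.** *Let $0<\Delta\le a/2$ and $\theta>0$. Let $U\subseteq S$ be Borel, and let $Z$ be a compact convex set of parameters. Let $X$ be the set of $\omega\in\Omega_a\cap Z$ at which there are $\Delta$-optimal $w\in U$ and $w'\in S$ with $|w-w'|\ge\theta$. For a uniform unit vector $\bar v$ in parameter space,*
$$\operatorname{vol}X\le\frac{C\Delta}{\theta^2}\,\mathbb E\Big[\operatorname{sh}(Z,\bar v)\,\mathbf 1\{|\langle\phi(w),\bar v\rangle|\le\theta\text{ for some }w\in U\}\Big].$$
*In particular, taking $Z=\Omega$ gives $\operatorname{vol}X\le C\Delta/\theta^2$.*

*Proof.* We may assume $\theta\le2$. Fix $\omega\in X$ and a corresponding pair $w,w'$.

We first show that $|\phi(w)-\phi(w')|\ge\theta':=c\theta$, where $c\le1$. This is clear in the location family. In the attack family both risks are at most $1/2-a/2$. So with probability at least $a$,
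$$(w+w')^\top z>t_\omega(w)+t_\omega(w')\ge c.$$
Since $\mathbb P(|z|>C)<a$, it follows that $|w+w'|\ge c$. Now use the identity $|\phi(w)-\phi(w')|^2=\frac12|w-w'|^2|w+w'|^2$.

Let $v$ be a standard Gaussian vector in parameter space, and put $\bar v=v/|v|$. If $\zeta$ is the angle between $\phi(w)$ and $\phi(w')$, then
$$\langle\phi(w),v\rangle=Y_1,\qquad\langle\phi(w'),v\rangle=Y_1\cos\zeta+Y_2\sin\zeta,$$
where $Y_1,Y_2$ are two orthonormal coordinates of $v$. The event $\{Y_1\in[2\theta',4\theta'],\ Y_2\in[-11,-10]\}$ has probability at least $c\theta$. On this event,
$$\langle\phi(w),v\rangle\ge\theta',\qquad\langle\phi(w'),v\rangle\le-\theta',\qquad|\langle\phi(w),\bar v\rangle|\le\theta. \tag{3}$$
For the middle inequality, use $\sin\zeta\ge\theta'/2$ if $\zeta\le2\pi/3$, and $\cos\zeta\le-1/2$ otherwise.

Let $X_v$ be the set of $\omega\in X$ that have a $\Delta$-optimal pair $w\in U$, $w'\in S$ satisfying (3). By Fubini's theorem,
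$$c\theta\operatorname{vol}X\le\mathbb E\operatorname{vol}X_v .$$

Suppose that $\omega$ and $\omega'=\omega+rv$ both lie in $X_v$, with $r>0$. Put $s=c_0\theta'r$, which is at most $1$ because $\theta'\le|v|$. Apply (2) to the classifier $w'$ associated with $\omega$, and to the classifier $w$ associated with $\omega'$. This gives
$$V_{\omega'}(s)\le V_\omega(0)+\Delta,\qquad V_\omega(s)\le V_{\omega'}(0)+\Delta .$$
Adding these and using Definition 4.1 yields $as\le\Delta$. Each line parallel to $v$ therefore meets $X_v$ in a set of length at most $C|v|\Delta/\theta$. Hence
$$\operatorname{vol}X_v\le C|v|\,\Delta\,\theta^{-1}\operatorname{sh}(Z,\bar v).$$
Finally, $X_v$ is empty unless the indicator in the statement equals $1$, and $|v|$ is independent of $\bar v$. □

**Sampling error.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. There is an event $\mathcal V$ of probability at least $1-1/n$ on which the true and empirical masses $p,\widehat p$ of every intersection of two open or closed halfspaces satisfy
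$$|\widehat p-p|\le C\big(\sqrt{\min(p,\widehat p)\Lambda/n}+\Lambda/n\big). \tag{4}$$
Let $\pi(w,w')$ be the population version of $\widehat\pi(w,w')$. Apply (4) to the two parts of the symmetric difference of the error sets. On $\mathcal V$ we get $\widehat\pi\le2\pi+C\Lambda/n$ and
$$\big|\widehat E(w)-\widehat E(w')-G_\omega(w)+G_\omega(w')\big|\le C\big(\sqrt{\min(\pi,\widehat\pi)\Lambda/n}+\Lambda/n\big). \tag{5}$$
In particular, $R_\omega(\widehat w)\le C\sqrt{\Lambda/n}$ on $\mathcal V$.

If $|z|\le C\Lambda$ and exactly one of $w,w'$ errs on $z$, then $|w^\top z-t_\omega(w)|\le C\Lambda|w-w'|$. Assumption 4.1 therefore gives
$$\pi(w,w')\le C\Lambda|w-w'|+1/n. \tag{6}$$

*Proof of Theorem 4.1(b).* Let $w_*$ be $1/n$-optimal at $\omega\in\Omega_a$. On $\mathcal V$, the definition of $\widehat W$, (5) and (6) give
$$R_\omega(\widehat w)\le C\sqrt{\Lambda L\,|\widehat w-w_*|}+CL .$$
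Let $u_0=(\Lambda L)^{2/3}=\Lambda^2n^{-2/3}$. Suppose that $u<R_\omega(\widehat w)\le2u$, where $u=2^ku_0$ and $k\ge0$. Then $2u\le a/2$, both classifiers are $2u$-optimal, and $|\widehat w-w_*|\ge cu^2/(\Lambda L)$. By Lemma A.1, $\omega$ belongs to a non-random set of volume at most $C(\Lambda L)^2/u^3$. Thus
$$\mathcal R_n\le\frac Cn+Cu_0+C\sum_{k\ge0}\frac{(\Lambda L)^2}{(2^ku_0)^2}\le Cu_0 .\qquad\square$$

## B. Controlling the Bias Due to Smoothing

Condition 4.1 and $\nu$-smoothness are in force in Appendices B and C. For $(w,t)\in\mathbb R^{d+1}$, define
$$F(w,t)=\mathbb P(w^\top z\le t),\qquad F^{(j)}(w,t)=\mathbb E\,Q\big((w^\top z-t)/h_j\big).$$
Put $F_0=F^{(0)}$. For $j\ge1$, put
$$F_j=F^{(j)}-F^{(j-1)}=\mathbb E\,\psi\big((w^\top z-t)/h_j\big),\qquad\psi(s)=Q(s)-Q(s/2).$$
The function $\psi$ is smooth and supported in $[-2,2]$.

For $1/2\le|w|\le2$ and integers $k\ge0$, integrating the density bound over a slab gives
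$$\mathbb E\big[(1+|z|)^k\,\mathbf 1\{|w^\top z-t|\le2h\}\big]\le C^{k+1}k!\,h. \tag{7}$$
Consequently, for such $w$,
$$|F-F^{(j)}|\le Ch_j,\qquad|\nabla F^{(j)}|\le C,\qquad|\nabla^2F_0|\le C. \tag{8}$$

Partition $\mathbb R^{d+1}$ into nested grids of half-open cubes of side $h_j$. Let $\mathcal C_j$ be the collection of cubes of side $h_j$ that meet $S\times\mathbb R$. For $B\in\mathcal C_j$, let $3B$ be the union of $B$ and its neighbours in the grid. On $3B$ we have $\big||w|-1\big|\le2\sqrt d\,h_j\le1/2$. For $j\ge1$, define the local amplitude
$$\gamma(B)=\max_{0\le k\le2}\ h_j^{k-1}\sup_{3B}|\nabla^kF_j| .$$

**Lemma B.1.** *For $j\ge1$, we have $\gamma(B)\le C$ for all $B\in\mathcal C_j$, and $\sum_{B\in\mathcal C_j}\gamma(B)^2\le C/h_j$.*

*Proof.* Write $h=h_j$. For a multi-index $\beta$ of order $k$,
$$h^k\partial^\beta F_j(w,t)=\int\psi^{(k)}\big((w^\top z-t)/h\big)\,g(z)\,dz,$$
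where $g$ is $\pm f$ times a monomial of degree at most $k$. The first claim follows from (7).

Let $\mathcal F$ denote the Fourier transform. The moment conditions on $K$ give $\mathcal F\psi(\xi)=O(|\xi|^d)$ near zero. Hence $|\mathcal F\psi^{(k)}(\xi)|^2\le C|\xi|^{d-1}$ for all $\xi$ and all $k\le d+3$. Apply Plancherel's theorem in $t$, followed by polar coordinates:
$$\begin{aligned}\int_S\int_{\mathbb R}|h^k\partial^\beta F_j|^2\,dt\,dw&=C\int_S\int_{\mathbb R}h^2\,|\mathcal F\psi^{(k)}(h\xi)|^2\,|\mathcal Fg(\xi w)|^2\,d\xi\,dw\\&\le Ch^{d+1}\|g\|_{L^2}^2\le Ch^{d+1}.\end{aligned}$$
By rescaling, the same bound holds on spheres of radius between $1/2$ and $2$.

The cubes $3B$ have bounded overlap, and their $w$-coordinates lie in a shell of thickness $Ch$. Therefore $\sum_B\int_{3B}|h^k\partial^\beta F_j|^2\le Ch^{d+2}$. The Sobolev embedding $H^{d+3}\subset C^2$ on a cube in $\mathbb R^{d+1}$ gives, after rescaling,
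$$h^2\gamma(B)^2\le Ch^{-d-1}\sum_{|\beta|\le d+3}\int_{3B}\big|h^{|\beta|}\partial^\beta F_j\big|^2 .$$
Summing over $B$ proves the second claim. □

Fix $j\ge1$ and $B\in\mathcal C_j$. Let $\ell_B$ be the first-order Taylor polynomial of $F^{(j)}$ at the centre of $B$. For $i\le j$, let $B^{(i)}\in\mathcal C_i$ be the cube containing $B$. Define
$$\alpha(B)=\sum_{i=1}^j\frac{h_j}{h_i}\,\gamma(B^{(i)})+\sum_{i>j}\frac{h_i}{h_j}\max_{B'\in\mathcal C_i,\ B'\subseteq3B}\gamma(B').$$

**Lemma B.2.** *On $3B\cap(S\times\mathbb R)$, we have $|F-\ell_B|\le Ch_j(\alpha(B)+h_j)$. Moreover,*
$$\sum_{B\in\mathcal C_j}\alpha(B)^{d-1}\le Cj^{d-1}/h_j .$$

*Proof.* By (8), $F=\sum_{i\ge0}F_i$. For $i\le j$, apply Taylor's theorem to $F_i$ on $3B\subseteq3B^{(i)}$. For $i>j$, use $|F_i|\le h_i\gamma(B')$ on each $B'\in\mathcal C_i$. This proves the first claim.

Put $q=d-1\ge2$. Lemma B.1 gives $\sum_{\mathcal C_i}\gamma^q\le C/h_i$. Since $S\times\mathbb R$ is a $d$-dimensional cylinder, a cube of $\mathcal C_i$ contains at most $C(h_i/h_j)^d$ cubes of $\mathcal C_j$ when $i\le j$. The $i$th term of $\alpha$ then has $\ell_q(\mathcal C_j)$ norm at most
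$$C\,\frac{h_j}{h_i}\Big(\frac{h_i}{h_j}\Big)^{d/q}h_i^{-1/q}=Ch_j^{-1/q}.$$
For $i>j$, bounded overlap bounds its norm by $C(h_i/h_j)^{1-1/q}h_j^{-1/q}$, which is summable in $i$. The triangle inequality finishes the proof. □

The next lemma shows that a cube on which $F$ is nearly affine can contain a near-optimal classifier only for a small set of parameters. Write $p_\omega(w)=(w,t_\omega(w))$, so that $G_\omega=F\circ p_\omega$.

**Lemma B.3.** *Let $B\in\mathcal C_j$ with $j\ge1$, and write $h=h_j$. Let $0<\Delta\le a/2$ and $0<\theta\le h$, and put*
$$\varrho(B)=\alpha(B)+h^\nu+\Delta/h .$$
*The set of $\omega\in\Omega_a$ having $\Delta$-optimal $w,w'$ with $p_\omega(w)\in B$ and $|w-w'|\ge\theta$ has volume at most*
$$C\Delta\,\theta^{-2}h^2\varrho(B)^{d-2}.$$

*Proof.* Write $\varrho=\varrho(B)$. Let $U$ be the set of $w\in S$ with $(w,t)\in B$ for some $t$, and fix $e\in U$. Let $Z_0$ be the set of $\omega\in\Omega_a$ having a $\Delta$-optimal $w$ with $p_\omega(w)\in B$. We claim that for $\omega,\omega'\in Z_0$,
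$$|t_\omega(e)-t_{\omega'}(e)|\le Ch,\qquad|\nabla t_\omega(e)-\nabla t_{\omega'}(e)|\le C\min(\varrho,1). \tag{9}$$
The first bound holds because $B$ has diameter $Ch$ and $t_\omega$ is Lipschitz. The gradients are bounded, so for the second we may assume that $\varrho$ is below a small constant.

Let $(g,\kappa)\in\mathbb R^d\times\mathbb R$ be the gradient of $\ell_B$. It is bounded by (8). Take $\omega\in Z_0$ and a corresponding $w$. Definition 4.1 gives
$$F(w,t_\omega(w)+h)\ge V_\omega(h)\ge G_\omega(w)-\Delta+ah .$$
By Lemma B.2, $\kappa\ge a-C\varrho\ge a/2$.

For a unit vector $v\perp w$, let $w_r=w\cos r+v\sin r$. Take $r=\pm ch$, with $c$ small enough that $p_\omega(w_r)\in3B$. Near-optimality, Lemma B.2 and $\nu$-smoothness give
$$-\Delta\le G_\omega(w_r)-G_\omega(w)\le r\,v^\top\big(g+\kappa\nabla t_\omega(w)\big)+C\varrho h .$$
Using both signs of $r$, we see that the component of $g/\kappa+\nabla t_\omega(w)$ orthogonal to $w$ has norm at most $C\varrho$. Replacing $w$ by $e$ changes this component by at most $Ch^\nu$. Since $g/\kappa$ does not depend on $\omega$, this proves the second bound in (9) for the component orthogonal to $e$. The component along $e$ is covered by the first bound and Euler's identity $e^\top\nabla t_\omega(e)=t_\omega(e)$.

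In the location family, (9) says that
$$|e^\top(\mu-\mu')|\le Ch,\qquad|\mu-\mu'|\le C\min(\varrho,1).$$
In the attack family, the part of $\nabla t_A(e)$ that depends on $A$ is $Ae/\sqrt{e^\top Ae}$. There (9) implies
$$|e^\top(A-A')e|\le Ch,\qquad|(A-A')e|\le C\min(\varrho,1).$$
In both cases, $Z_0$ lies in a rectangular box $Z$ with one side of length $Ch$ along $\phi(e)$, with $d-1$ sides of length $C\min(\varrho,1)$, and with any remaining sides of length $C$.

For a box with sides $l_i$, we have $\operatorname{sh}(Z,\bar v)=\sum_i|\bar v_i|\prod_{k\ne i}l_k$ in the coordinates of the box. The indicator in Lemma A.1 forces $|\langle\phi(e),\bar v\rangle|\le Ch$. This event has probability at most $Ch$, and on it $\operatorname{sh}(Z,\bar v)\le Ch\varrho^{d-2}$. Lemma A.1 gives the result. □

## C. An Oracle Bound: Proof of Theorem 4.1(a)

Let $D_j(w,w')=F_j(p_\omega(w))-F_j(p_\omega(w'))$, which is the mean of $\widehat D_j(w,w')$. Put $\eta_j=\min(|D_j|,\tau_j)$.

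**Lemma C.1.** *With probability at least $1-1/n$, for all $\omega\in\Omega$ and $w,w'\in S$,*
$$\big|\widehat T(w,w')-G_\omega(w)+G_\omega(w')\big|\le\operatorname{err}(w,w'):=3\sum_{j=0}^J\eta_j(w,w')+CL .$$

*Proof.* Let $\widehat F_j$ be the empirical version of $F_j$, and write $h=h_j$. Fix $j\le J$, a point of $S\times[-t_{\max},t_{\max}]$, and a multi-index with $|\beta|\le1$. By (7), $h^{|\beta|}\partial^\beta\widehat F_j$ is an average of iid variables whose $k$th absolute moments are at most $C^kk!\,h$ for $k\ge2$. For $j=0$, this follows from the tail bound, since $h_0$ is a constant.

By Bernstein's inequality, the deviation of this average exceeds $C(\sqrt{hs/n}+s/n)$ with probability at most $2e^{-s}$. Take $s$ to be a large multiple of $\Lambda$, and recall that $nh\ge\Lambda^2$. Then
$$h^{|\beta|}\big|\partial^\beta(\widehat F_j-F_j)\big|\le C\sqrt{h\Lambda/n} \tag{10}$$
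for all $j\le J$ and $|\beta|\le1$ on an $n^{-7}$-net, with probability at least $1-1/(2n)$. By Markov's inequality for $n^{-1}\sum_i|z_i|^2$, the first two derivatives of all the $\widehat F_j-F_j$ are bounded by $n^5$ with probability at least $1-1/(2n)$. So (10) extends to all of $S\times[-t_{\max},t_{\max}]$.

Use (10) at the two endpoints, or integrate it along the image under $p_\omega$ of a shortest arc from $w$ to $w'$. This gives
$$|\widehat D_j-D_j|\le C\sqrt{\Lambda/(nh)}\,\min(h,|w-w'|)\le\tau_j .$$
If term $j$ is retained in $\widehat T$, then $|D_j|\ge\tau_j$, and its error is at most $\tau_j$. If it is discarded, its error is $|D_j|\le3\tau_j$. Either way the error is at most $3\eta_j$. Finally, $|F-F^{(J)}|\le CL$ by (8). □

For the rest of the proof we work on the intersection of this event with $\mathcal V$. The complement contributes $C/n$ to $\mathcal R_n$. The function $G_\omega$ is continuous, so it has a minimizer $w_*$.

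**Step 1: The case $w_*\notin\widehat W$.** By (5), $\widehat E(w_*)-\widehat E(w')\le\sqrt{\widehat\pi L}+L$ for all $w'$. So if $w_*\notin\widehat W$, some $w'$ satisfies $\widehat E(w_*)-\widehat E(w')>\sqrt{d/n}$. Then (5) gives
$$R_\omega(w')\le C\sqrt{\Lambda/n},\qquad\pi(w_*,w')\ge c/\Lambda,$$
and (6) gives $|w_*-w'|\ge c/\Lambda^2$. By Lemma A.1, $\omega$ lies in a non-random set of volume at most $C\Lambda^4\sqrt{\Lambda/n}$. Since $R_\omega(\widehat w)\le C\sqrt{\Lambda/n}$, this case contributes at most $C\Lambda^5/n$ to $\mathcal R_n$.

**Step 2: The case $w_*\in\widehat W$.** Put $\rho=\sup_w[2\operatorname{err}(w,w_*)-R_\omega(w)]$. Lemma C.1 gives $\sup_w\widehat T(w_*,w)\le\rho/2$. Hence, by (1),
$$R_\omega(\widehat w)\le\widehat T(\widehat w,w_*)+\operatorname{err}(\widehat w,w_*)\le\frac\rho2+\frac1n+\frac{\rho+R_\omega(\widehat w)}2 .$$
Thus $R_\omega(\widehat w)\le2\rho+2/n$. Define the non-random quantities
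$$e_j(\omega)=\sup\big\{\eta_j(w,w'):\ \max(R_\omega(w),R_\omega(w'))\le6(J+1)\,\eta_j(w,w')\big\}.$$
Splitting $R_\omega(w)$ into $J+1$ equal parts in the definition of $\rho$ yields
$$R_\omega(\widehat w)\le CL+12\sum_{j=0}^Je_j(\omega). \tag{11}$$

**Step 3: Decomposing by amplitude.** Values $e_j\le2/n$ are negligible. Let $u\ge1/n$ be a power of two, and suppose that $u<e_j(\omega)\le2u$. Put $\Delta=12(J+1)u$. Then there are $\Delta$-optimal $w,w'$ with $\eta_j(w,w')>u$. Since $e_j\le\sqrt L$, we have $\Delta\le a/2$.

If $j=0$, then $|w-w'|\ge cu/\sqrt L$. By Lemma A.1, these $\omega$ contribute at most $C\Lambda L$ to $\int_{\Omega_a}e_0$.

Now let $j\ge1$ and $h=h_j$. Let $B,B'\in\mathcal C_j$ contain $p_\omega(w)$ and $p_\omega(w')$. By symmetry, assume $\gamma(B)\ge\gamma(B')$. Then
$$|D_j(w,w')|\le C_1\gamma(B)\min(h,|w-w'|).$$
Indeed, if $|w-w'|\le ch$, this is the mean value theorem on $3B$. Otherwise it follows from $|D_j|\le2h\gamma(B)$.

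Let $\lambda$ be the power of two such that $\lambda/2<\min(C_1\gamma(B),\sqrt{L/h})\le\lambda$. Since $\eta_j(w,w')>u$,
$$\theta:=u/\lambda\le\min(h,|w-w'|),\qquad\gamma(B)\ge c\lambda,\qquad h\lambda^2\le4L,\qquad1/n\le\lambda\le C .$$
There are $O(\Lambda^3)$ possible triples $(j,u,\lambda)$. Fix one. By Lemma B.1, the number $N$ of cubes with $\gamma(B)\ge c\lambda$ satisfies
$$N\le C/(h\lambda^2).$$
By Lemmas A.1 and B.3, this triple contributes at most
$$C\Lambda\,\lambda^2\min\Big\{1,\ h^2\sum_{B:\,\gamma(B)\ge c\lambda}\big(\alpha(B)+h^\nu+\Lambda\lambda\big)^{d-2}\Big\} \tag{12}$$
to $\int_{\Omega_a}e_j$.

**Step 4: Bounding (12).** Hölder's inequality and Lemma B.2 show that, over these $N$ cubes,
$$h^2\sum_B\alpha(B)^{d-2}\le C\Lambda^{d-2}(Nh^d)^{1/(d-1)}.$$
Thus (12) is at most $C\Lambda^{d-1}(I_1+I_2+I_3)$, where
$$\begin{aligned}I_1&=\lambda^2\min\{1,(Nh^d)^{1/(d-1)}\},\\ I_2&=\lambda^2\min\{1,Nh^{d_\nu}\},\\ I_3&=\lambda^2\min\{1,Nh^2\lambda^{d-2}\}.\end{aligned}$$
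We use $\min(1,x)\le x^s$ for $0\le s\le1$. This gives
$$I_1\le\lambda^2(Nh^d)^{1/d}\le C(h\lambda^2)^{1-1/d},\qquad I_2\le\lambda^2(Nh^{d_\nu})^{1/d_\nu}\le C(h\lambda^2)^{1-1/d_\nu}.$$
If $\lambda\le h$, then $I_3\le I_2$. If $\lambda>h$, then
$$I_3\le Ch\lambda^{d-2}=C(h\lambda^2)^{1-1/d}\,h^{1/d}\lambda^{d-4+2/d}\le C(h\lambda^2)^{1-1/d}\,\lambda^{(d-1)(d-3)/d}.$$
The last factor is bounded, because $d\ge3$ and $\lambda\le C$.

Since $h\lambda^2\le4L\le1$ and $d_\nu\le d$, each triple contributes at most
$$C\Lambda^{d-1}L^{1-1/d_\nu}\le C\Lambda^{d+1}n^{-1+1/d_\nu}.$$
Sum over the triples, substitute in (11), and add the contribution of Step 1. This gives $\mathcal R_n\le C\Lambda^{d+4}n^{-1+1/d_\nu}$. □

## D. Lower Bounds

We specify the law of $z$, take $y$ to be an independent uniform sign, and set $x=yz$. An estimator that knows $\omega$ is then a possibly randomized function of $z_1,\dots,z_n$.

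For Theorem 4.2 we construct a finite prior that does not depend on $\omega$, and bound the Bayes regret from below at every $\omega\in\Omega$. Integrating over $\Omega$ then gives the required distribution.

### D.1. Proof of Theorem 4.2(a)

**The prior.** Let $f_0$ be the density of $N(m,I_d)$, where $|m|=t_{\max}+3$. Let $\chi_0\ge0$ be a nonzero smooth radial function supported in the unit ball, and put $\chi(z)=\chi_0(z)-2^d\chi_0(2z)$. Then $\int\chi=0$. The function
$$\Psi(s)=\int_{\{w^\top z\le s\}}\chi(z)\,dz$$
does not depend on $w\in S$. It is smooth and supported in $[-1,1]$, and $\Psi'(0)<0$. Choose $s_0\in(0,1)$ such that $|\Psi'|\ge c$ on $[-s_0,s_0]$.

Let $\delta=c_2n^{-1/d}$, with $c_2$ to be chosen small. Let $(b_k)$ list the points of $(s_0\delta/\sqrt d)\mathbb Z^d$ in the centred ball of radius $2+\sup_{\omega,w}|\nabla t_\omega(w)|$. For independent uniform signs $\sigma_k$, put
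$$f_\sigma(z)=f_0(z)+c_1\sum_k\sigma_k\,\chi\big((z-b_k)/\delta\big).$$
The bumps have bounded overlap, so $|f_\sigma-f_0|\le Cc_1f_0\le f_0/2$ for small $c_1$. Each $f_\sigma$ is thus a density. It satisfies Condition 4.1 and $\Omega_a=\Omega$, with constants independent of $n$ and $\sigma$.

Fix $\omega$ and write $t=t_\omega$. The risk under $f_\sigma$ is
$$G_\sigma(w)=\Phi\big(t(w)-w^\top m\big)+Y_\sigma(w,t(w)),\qquad Y_\sigma(w,s)=c_1\delta^d\sum_k\sigma_k\Psi\Big(\frac{s-w^\top b_k}\delta\Big).$$

**The curvature is bounded.** At each point of $S\times[-t_{\max},t_{\max}]$, at most $C\delta^{1-d}$ terms contribute to $Y_\sigma$ or its derivatives. Its third derivatives are bounded by a power of $n$. Hoeffding's inequality on a net of polynomial size therefore shows that, with probability at least $1-1/n$,
$$|\nabla^iY_\sigma|\le C\delta^{(d+1)/2-i}\sqrt\Lambda\qquad(i=1,2)$$
throughout this set. On this event, the derivative of $G_\sigma$ along every great circle is Lipschitz with constant
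$$H=C\big(1+\delta^{(d-3)/2}\sqrt\Lambda\big).$$

**The gradient cannot be predicted.** Let $w$ be the output of the estimator, and choose a unit vector $v\perp w$ as a measurable function of $w$. In the derivative $\partial_vG_\sigma(w)$, the coefficient of $\sigma_k$ is
$$c_1\delta^{d-1}\,\Psi'\Big(\frac{t(w)-w^\top b_k}\delta\Big)\,v^\top\big(\nabla t(w)-b_k\big).$$
By Euler's identity, the point $\nabla t(w)+v$ lies on the hyperplane $\{w^\top z=t(w)\}$. Call $k$ *useful* if $b_k$ is within $s_0\delta$ of this hyperplane and within $1/2$ of this point. Useful indices have coefficients of magnitude at least $c\delta^{d-1}$. The lattice has covering radius $s_0\delta/2$, so there are at least $c\delta^{1-d}$ useful indices.

By (4), with probability at least $1-1/n$, every slab of half-width $2\delta$ contains at most
$$C(n\delta+\Lambda)=C(c_2^d\delta^{1-d}+\Lambda)$$
observations. This event depends only on the sample. On it, if $c_2$ is small, at least half of the useful bumps contain no observation.

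The likelihood does not involve the signs of empty bumps. Given the sample, the estimator's randomness and all other signs, these signs therefore remain independent and uniform. The empty useful bumps contribute to $\partial_vG_\sigma(w)$ a symmetric Rademacher sum of variance at least $c\delta^{d-1}$. By the Paley–Zygmund inequality, such a sum exceeds half its standard deviation with probability at least $3/32$, and so does its negative. Whatever the other terms are, it follows that
$$|\partial_vG_\sigma(w)|\ge g_0:=c\,\delta^{(d-1)/2}$$
with conditional probability at least $3/32$.

Thus, with probability bounded away from zero, both this inequality and the curvature bound hold. Moving a distance $g_0/H$ along the great circle in the descending direction then lowers the risk by at least $g_0^2/(2H)$. So the Bayes regret is at least $c\,n^{-1+1/d}/H$. Finally, $H\le C$ for $d\ge4$, and $H\le C\sqrt\Lambda$ for $d=3$. □

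### D.2. Proof of Theorem 4.2(b)

Use the three-dimensional prior above for the first three coordinates of $z$, now with mean $m=(\epsilon+10)(1,1,1)$. Let the other coordinates be independent standard Gaussians.

Write $t_\omega(w)=\epsilon\|w\|_1+g(w)$. The function $g$ is positively homogeneous, smooth away from zero, and Lipschitz with constant at most $\min(\epsilon,1)/2$. The unperturbed risk is $G_0=\Phi\circ I$, where
$$I(w)=t_\omega(w)-(\epsilon+10)(w_1+w_2+w_3).$$
Since $|f_\sigma-f_0|\le Cc_1f_0$, the difference $G_\sigma-G_0$ is bounded by $Cc_1$ and is $Cc_1$-Lipschitz on $S$. For the latter, we use that the symmetric difference of the error sets of $w$ and $w'$ has Gaussian measure at most $C|w-w'|$.

Let $U=\{w\in S:w_1,w_2,w_3>0.1\}$ and $w^\circ=(1,1,1,0,\dots,0)/\sqrt3$. If $w\notin U$, then $w_1+w_2+w_3\le0.1+\sqrt2$, so $I(w)\ge I(w^\circ)+1$. For small $c_1$, the regret of such a $w$ is at least a constant.

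If $w\in U$, split it as $(w_\parallel,w_\perp)\in\mathbb R^3\times\mathbb R^{d-3}$, and put $\bar w=(w_\parallel/|w_\parallel|,0)$. Since $I(\bar w)<0$,
$$I(w)\ge|w_\parallel|\,I(\bar w)+\tfrac\epsilon2|w_\perp|\ge I(\bar w)+\tfrac\epsilon2|w_\perp| .$$
Also $|w-\bar w|\le2|w_\perp|$. For small $c_1$, it follows that $G_\sigma(w)\ge G_\sigma(\bar w)$.

Replace an output $w\in U$ by $\bar w$, and any other output by $w^\circ$. This increases the regret by at most a constant factor. The new estimator takes values in a fixed compact subset of the open positive octant of the sphere in $\mathbb R^3$, where $t_\omega$ is smooth. The argument of Section D.1 uses smoothness only along a step of length $g_0/H\to0$ from the output. It therefore applies with $d=3$, and gives Bayes regret at least $c\,n^{-2/3}\Lambda^{-1/2}$. □

### D.3. Proof of Proposition 4.2

Let $z\sim qN(10e_1,I_d)+(1-q)N(-30e_1,I_d)$, where $e_1$ is the first basis vector. Put $t(w)=\epsilon\sqrt{w^\top Aw}-w^\top\mu$. The risk is $qG_1+(1-q)G_2$, where
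$$G_1(w)=\Phi(t(w)-10w_1),\qquad G_2(w)=\Phi(t(w)+30w_1).$$
For $\epsilon\in[5,20]$, we have $4\le t\le22.5$. So $G_2>0.999$ on the hemisphere $\{w_1\ge0\}$, and $G_1>0.999$ on the hemisphere $\{w_1\le0\}$.

Take $q=2/3$. The minimum risk over $\{w_1\le0\}$ stays in $[0.666,0.667]$, with the upper bound witnessed by $-e_1$. The minimum over $\{w_1\ge0\}$ is below $0.34$ at $\epsilon=5$ and above $0.99$ at $\epsilon=20$. By continuity, the two minima agree at some $\epsilon$. At that budget there are global minimizers $w_+$ and $w_-$ in the respective hemispheres, and
$$(G_1-G_2)(w_+)\le-0.3,\qquad(G_1-G_2)(w_-)\ge0.3 .$$

Now take $q_\pm=2/3\pm0.1/\sqrt n$. Compare an arbitrary $w$ with $w_+$ under $q_+$, and with $w_-$ under $q_-$. Its two regrets at this budget sum to at least $0.06/\sqrt n$.

The Kullback–Leibler divergence between the two sample laws is at most
$$\frac{n(q_+-q_-)^2}{q_-(1-q_-)}\le0.2 .$$
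By Pinsker's inequality, their total variation distance is below $1/2$. The two expected regrets therefore sum to at least $0.03/\sqrt n$. □
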